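# Learning Sparse Changes in Dense Markov Networks Without Bounded Density Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

We study direct change learning, whose goal is to recover the few interactions in which two Markov networks differ when neither network is sparse. Outside the Gaussian family, the known guarantees for direct methods assume that the density ratio of the two networks is bounded or has controlled moments. For $s$ changes of constant size, these quantities can be exponential in $s$. We determine the sample complexity without such an assumption, for binary networks of any fixed order $k$ on $p$ variables that have bounded width and satisfy Dobrushin's condition. Changed cliques of size at least $r$ and strength $\alpha$ can be recovered from samples of sizes $n_1$ and $n_2$ if and only if, up to constant factors,
$$n_1\ge \frac{s^{j}\log p}{\alpha^{2}}\quad\text{and}\quad n_2\ge \frac{s^{k-r-j}\log p}{\alpha^{2}}\qquad\text{for some integer }0\le j\le k-r .$$
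The feasible sample sizes thus form a staircase, and for equal sizes the optimal exponent of $s$ is $\lceil (k-r)/2\rceil$. Our estimator runs in polynomial time. It replaces the density ratio by a pair of polynomially bounded weights, whose existence follows from Padé approximation of the exponential function.

## 1 INTRODUCTION

Many studies compare a system under two conditions, such as gene regulation in healthy and diseased tissue, or neural activity before and after a stimulus. Each condition can be modeled by a *Markov network*, and the object of interest is the set of interactions that *changed*. This set is often small, even when the shared background is dense and includes interactions among more than two variables.

A natural strategy is to estimate both networks and subtract them, but this pays for learning the background. *Direct change learning* tries to avoid that cost. Liu et al. (2014) observed that the background cancels in the density ratio of the two networks, and proposed to fit a sparse model to this ratio. For $s$ changes among $p$ variables, their approach has been shown to succeed with $O(s^2\log p)$ samples for support recovery (Liu et al., 2017a) and $O(s\log p)$ samples for estimation (Fazayeli and Banerjee, 2016). These results treat bounds on the density ratio, or on its moments, as constants. Yet if each of $s$ independent variables changes by a constant amount, the second moment of the ratio is already $e^{\Theta(s)}$, and the two samples essentially do not overlap.

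For Gaussian networks, the ratio can be avoided through a linear identity between the two covariance matrices and the change (Zhao et al., 2014). Extending this principle to other networks is among the open directions reviewed by Liu et al. (2017b). The underlying question is how many samples are needed when nothing is assumed about the ratio. For dense networks of order three or more, we know of no earlier upper bound polynomial in $s$ and $\log p$, and of no lower bound superlinear in $s$.

We answer this question for binary networks at high temperature. Instead of reweighting one distribution into the other, we reweight both, with signed weights, until they agree on polynomials of low degree. Our contributions are the following:

- We prove an exact moment identity between two networks of any order, and deduce that polynomially bounded weights identify the change.
- We give a polynomial-time estimator that never fits the density ratio.
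- We prove a lower bound that matches it in $s$, $p$, $\alpha$ and both sample sizes.
- We show that estimating the networks separately costs a power of $p$, and that the cost of change learning becomes exponential in $s$ beyond Dobrushin's threshold.

Section (2) discusses earlier work. Section (3) states the problem and the identification results, Section (4) describes the estimator, and Section (5) gives the upper and lower bounds. All proofs are in the supplementary material (S.M.).

## 2 RELATED WORK

Direct change learning has followed two routes. The first fits a parametric density ratio (Liu et al., 2014, 2017a; Fazayeli and Banerjee, 2016; Kim et al., 2021). It needs no model of the background, but it relies on overlap. Its deterioration for well-separated distributions is known as the *density chasm* (Rhodes et al., 2020). The second route solves the Gaussian identity $\Sigma_1(\Sigma_2^{-1}-\Sigma_1^{-1})\Sigma_2=\Sigma_1-\Sigma_2$ under a sparsity constraint (Zhao et al., 2014; Cai and Zhang, 2021; Zhao et al., 2024). Our Theorem (3.4) plays the role of this identity for binary networks. Gangrade et al. (2020) prove lower bounds for changes in bounded-degree Ising models, with a focus on the degree and the interaction strengths.

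For a single network of bounded width, $O(\log p)$ samples suffice to learn the *maximal* interactions (Klivans and Meka, 2017; Hamilton et al., 2017; Vuffray et al., 2020). This does not solve our problem, because a changed interaction may be contained in many unchanged ones of higher order. Proposition (5.4) shows that its coefficient is then hard to estimate in either network alone.

Several of our tools come from other areas. The estimator follows the pattern of approximate balancing with a regression correction (Zubizarreta, 2015; Athey et al., 2018; Hirshberg and Wager, 2021), and its first stage is constrained logistic regression, as in Wu et al. (2019). Kalavasis et al. (2024) showed that errors of low-degree polynomials can be transferred between distributions whose ratio is unbounded. Their inequalities use information from one distribution, whereas our sharp exponent requires both. The moment upper bound in Lemma (7.1) is of a known type (Adamczak et al., 2019; Götze et al., 2019), and the proof of Theorem (3.4) uses the classical link between cumulants and Appell polynomials (Avram and Taqqu, 1987). The identity in that theorem is a multivariate analogue of Hermite's two-point quadrature formula.

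## 3 PROBLEM SETTING AND IDENTIFICATION

### 3.1 Problem Setting for Change Learning

Every function on $\{\pm1\}^p$ has a unique multilinear expansion $w(x)=\sum_{I\subseteq[p]}w_Ix^I$, where $x^I=\prod_{i\in I}x_i$. We write $|w|_1$ and $|w|_2$ for the norms of its coefficient vector, and $\|w\|_{q,P}$ for its norm in $L^q(P)$. Let $\partial_i$ be the partial derivative of the expansion, let $\partial_I=\prod_{i\in I}\partial_i$, and let $\mathcal P_d$ be the space of functions of degree at most $d$.

A potential $f\in\mathcal P_k$ with $f_\emptyset=0$ defines the Markov network $P_f(x)\propto e^{f(x)}$ of order $k$. We observe $n_1\ge2$ samples from $P=P_f$ and $n_2\ge 2$ samples from $Q=P_{f+g}$, all independent, with $p\ge2$. The *change* $g$ is the log density ratio, up to an additive constant.

**Definition 3.1.** A set $I$ is a *changed clique* if $g_I\neq0$ and $g_J=0$ for all $J\supsetneq I$. For $1\le r\le k$, let $\mathcal M_r(g)$ be the family of changed cliques of size at least $r$.

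Our goal is to recover $\mathcal M_r(g)$. The family $\mathcal M_2(g)$ determines the graph of changed edges, that is, the pairs with $\partial_i\partial_jg\neq0$. The family $\mathcal M_1(g)$ also determines every variable whose conditional law changed.

**Assumption 3.2.** For fixed $\lambda>0$ and $\delta\in(0,1)$, both $h=f$ and $h=f+g$ satisfy, for every $i$,

(i) (bounded width) $\sum_{I\ni i}|h_I|\le\lambda$;

(ii) (Dobrushin's condition) $\sum_{I\ni i}(|I|-1)|h_I|\le1-\delta$.

**Assumption 3.3.** The change $g$ has at most $s$ nonzero coefficients, where $s\geq 1$, and $|g_I|\ge\alpha$ for all $I\in\mathcal M_r(g)$.

All nonconstant coefficients of $f$ up to order $k$ may be nonzero. Throughout, $c$ and $C$, with or without subscripts, are positive constants that depend only on $(k,\lambda,\delta)$. We set
$$D=k-r,\qquad \varepsilon^2=\log p\cdot\min_{j\in\{0,\dots,D\}}\left(\frac{s^j}{n_1}+\frac{s^{D-j}}{n_2}\right).\tag{1}$$

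### 3.2 Identification of the Change

The operators $\partial_i$ commute and satisfy $\partial_i^2=0$. Hence the operators $\mathsf B=\sum_{|I|\le k}\mathsf B_I\partial_I$ on $\mathcal P_k$ form a commutative algebra. We write $|\mathsf B|_2$ for the Euclidean norm of their coefficients. Define
$$\mathsf M_P=\sum_{|I|\le k}\mathbb E_P[x^I]\,\partial_I,\qquad \mathsf K=\log \mathsf M_Q-\log \mathsf M_P .$$
The logarithms are finite power series, because $\mathsf M_P-\mathrm{Id}$ is nilpotent. The coefficients of $\mathsf K$ are the differences between the joint cumulants of $Q$ and $P$.

For $0\le j\le D$, consider the polynomials
$$A(z)=\sum_{m=0}^{j}\frac{\binom jm}{\binom Dm}\frac{z^m}{m!},\qquad B(z)=\sum_{m=0}^{D-j}\frac{\binom{D-j}m}{\binom Dm}\frac{(-z)^m}{m!}.$$
Their quotient is a Padé approximant of $e^z$ (Baker and Graves-Morris, 1996), which means that
$$A(0)=B(0)=1,\qquad e^zB(z)-A(z)=O(z^{D+1})\quad\text{as }z\to0.\tag{2}$$

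**Theorem 3.4.** Let Assumptions (3.2) and (3.3) hold. Then $|\mathsf K|_2\le C\sqrt s$, and for every $0\le j\le D$,
$$\mathbb E_P[A(\mathsf K)w]=\mathbb E_Q[B(\mathsf K)w]\qquad\text{for all }w\in\mathcal P_D .\tag{3}$$

The left side of Equation (3) involves $j$ powers of $\mathsf K$, and the right side involves $D-j$. Each power costs a factor $\sqrt s$, so the choice of $j$ divides the cost between the two samples.

The next theorem turns this identity into weights. Let $\mathcal V_i$ be the space of functions of $x_{-i}$ of degree at most $k-1$.

**Theorem 3.5.** Let Assumptions (3.2) and (3.3) hold. Let $0\le j\le D$, $r\le|I|\le k$, $i\in I$ and $L=I\setminus\{i\}$. There are functions $a,b$ of $x_{-i}$ with
$$\max|a|\le C_0s^{j/2},\qquad \max|b|\le C_0s^{(D-j)/2},$$
such that every monomial $x^H\in\mathcal V_i$ satisfies

1. $\mathbb E_P[a\,x^H]=\mathbb E_Q[b\,x^H]$;
2. $\mathbb E_Q[b\,x^H]=\mathbf 1[H=L]$, unless $H\supsetneq L$;
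3. $|\mathbb E_Q[b\,x^H]|\le C_0$.

Theorems (3.4) and (3.5) are proved in S.M. (Sec. 8).

**Remark 3.6.** The *local fields* $u_1=\partial_if$ and $u_2=\partial_i(f+g)$ belong to $\mathcal V_i$, and the conditional means of $x_i$ given $x_{-i}$ under $P$ and $Q$ are $\tanh u_1$ and $\tanh u_2$. If no strict superset of $I$ has changed, properties 1 and 2 give
$$g_I=\mathbb E_Q[b\,u_2]-\mathbb E_P[a\,u_1].$$
Each local field is therefore needed only where its own samples lie.

## 4 METHODS

The weights in Theorem (3.5) depend on the unknown networks, and we use only their existence. Split each sample into two halves, discarding one point if its size is odd. For $\ell\in\{1,2\}$, let $\hat{\mathbb E}'_\ell$ and $\hat{\mathbb E}_\ell$ denote averages over the first and second half of sample $\ell$. Let $j$ attain the minimum in Equation (1), and put
$$R_1=C_0s^{j/2},\qquad R_2=C_0s^{(D-j)/2}.$$
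For each $I$ with $r\le|I|\le k$, set $i=\min I$ and $L=I\setminus\{i\}$, and perform three stages.

**First Stage Regression:** Estimate the local fields on the first halves:
$$\hat u_\ell\in\operatorname*{arg\,min}_{u\in\mathcal V_i,\ |u|_1\le\lambda}\hat{\mathbb E}'_\ell\big[\log\cosh u(x)-x_iu(x)\big].$$

**Second Stage Balancing:** Give each point in the second half of sample $\ell$ a weight $\gamma_\ell\in[-R_\ell,R_\ell]$. Choose the weights to minimize $\tau\ge0$ subject to the following constraints, for all monomials $x^H\in\mathcal V_i$:
$$\begin{aligned}
\big|\hat{\mathbb E}_1[\gamma_1x^H]-\hat{\mathbb E}_2[\gamma_2x^H]\big|&\le\tau,\\
\big|\hat{\mathbb E}_2[\gamma_2x^H]-\mathbf 1[H=L]\big|&\le\tau\quad\text{unless }H\supsetneq L,\\
\big|\hat{\mathbb E}_2[\gamma_2x^H]\big|&\le C_0+\tau .
\end{aligned}\tag{4}$$
This is a linear program whose data do not involve coordinate $i$. Ties are broken by a fixed rule that depends only on those data.

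**Third Stage Correction:** With $\psi(y,t)=t+(y-\tanh t)\cosh^2t$, compute
$$T_I=\hat{\mathbb E}_2\big[\gamma_2\,\psi(x_i,\hat u_2(x))\big]-\hat{\mathbb E}_1\big[\gamma_1\,\psi(x_i,\hat u_1(x))\big].$$

**Algorithm 4.1.** Compute $T_I$ for all $I$ with $r\le|I|\le k$. Return the inclusion-maximal members of $\{I:|T_I|\ge\alpha/2\}$.

The first-stage convex programs need only be solved to accuracy $n_\ell^{-1/2}$. For fixed $(k,\lambda,\delta)$, the running time is therefore polynomial in $p$, $n_1$ and $n_2$.

## 5 CONSISTENCY AND OPTIMALITY

For $J\supsetneq I$ with $|J|\le k$, define the observable quantity $\omega_{IJ}=\hat{\mathbb E}_2[\gamma_2x^{J\setminus\{i\}}]$, using the weights computed for $I$.

**Theorem 5.1.** Let Assumptions (3.2) and (3.3) hold. With probability at least $1-1/p$, simultaneously for all $I$ with $r\le|I|\le k$,
$$\Big|T_I-g_I-\sum_{J\supsetneq I}\omega_{IJ}\,g_J\Big|\le C_1\varepsilon,\qquad \max_{J\supsetneq I}|\omega_{IJ}|\le C_0+C_1\varepsilon .\tag{5}$$
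On this event, Algorithm (4.1) returns $\mathcal M_r(g)$ whenever $\alpha>2C_1\varepsilon$.

Back-substitution in Equation (5) also recovers the non-maximal terms of the change.

**Corollary 5.2.** Suppose in addition that $\alpha\le1$ and that every nonzero $g_I$ with $|I|\ge r$ has magnitude at least $\alpha$. If $\varepsilon\le c\alpha^{D+1}$, a polynomial-time estimator finds exactly which of these coefficients are nonzero, and estimates each to within $C\alpha^{-D}\varepsilon$, with probability at least $1-1/p$.

The condition in Theorem (5.1) cannot be improved.

**Theorem 5.3.** Let $p\ge C$, $k+1\le s\le p/(2k)$ and $\alpha\le c\min\{1,\varepsilon\}$. For every estimator there is a pair $(f,g)$ satisfying Assumptions (3.2) and (3.3) on which it fails to return $\mathcal M_r(g)$ with probability at least $1/2$. The change can be taken to consist of $s$ disjoint interactions of order exactly $r$.

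The upper bounds are proved in S.M. (Sec. 9), and the lower bounds in S.M. (Sec. 10). For $n_1=n_2$ and $\alpha\le c$, the optimal sample size in this range of $s$ is
$$\Theta\!\left(\frac{s^{\lceil (k-r)/2\rceil}\log p}{\alpha^2}\right).$$
In particular, $s^2\log p$ samples do not suffice for purely pairwise changes once the background has order seven. For fixed $\alpha$, Corollary (5.2) is also optimal. We do not claim that its dependence on $\alpha$ is sharp.

**Staircase effect.** The index $j$ cannot be replaced by a real number. Take $D=2$ and measure sample sizes in units of $\alpha^{-2}\log p$. Up to constants, each of the pairs $(1,s^2)$, $(s,s)$ and $(s^2,1)$ suffices. The pair $(s^{1.9},s^{0.9})$ fails for large $s$, although its product is much larger.

**Comparison to separate estimation.** The coefficients of one network are much harder to estimate than their changes.

**Proposition 5.4.** Let $p\ge2k$, $|I|=r$ and $\alpha\le c$. Suppose that an estimator, given $n$ samples from $P_f$, estimates $f_I$ with error below $\alpha/2$ with probability at least $3/4$, for every $f$ satisfying (i) and (ii) of Assumption (3.2). Then $n\ge c\,p^{D}/\alpha^2$.

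**Role of the temperature.** The threshold $1$ in Assumption (3.2-ii) is sharp.

**Proposition 5.5.** Let $D\ge1$ and $\lambda>1$, and replace $1-\delta$ in Assumption (3.2-ii) by any $\theta>1$. There is $c'=c'(k,\lambda,\theta)>0$ with the following property. For every $s\geq 1$, every $\alpha\le c'$ and all sufficiently large $p$, recovering $\mathcal M_r(g)$ with probability at least $3/4$ over the class requires $n_1+n_2\ge c'e^{c's}/\alpha^2$.

## 6 CONCLUSION

We determined, up to constant factors, the sample sizes needed to recover the changed cliques between two dense binary Markov networks at high temperature. The density ratio may be exponentially large, but the cost is a power of $s$ fixed by the order of the background, and it can be divided between the samples in integer steps. Our constants grow rapidly with $k$, and we have not optimized them. Continuous variables and backgrounds of unbounded width are not covered.

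# Supplementary Materials

Section (7) compares several norms of a polynomial under a Markov network. Section (8) proves the identification results. Section (9) analyzes the estimator, and Section (10) proves the lower bounds.

## 7 POLYNOMIAL INEQUALITIES

Let $\mathcal F$ be the set of potentials in $\mathcal P_k$ that satisfy (i) and (ii) of Assumption (3.2). This set is convex. We write $x^{\oplus J}$ for $x$ with the coordinates in $J$ flipped.

We use the following result of Wu (2006). For a positive distribution on $\{\pm1\}^p$, let $c_{ij}$ be the largest total variation distance between the conditional laws of $x_i$ at two configurations that differ only at $j$. If the matrix $(c_{ij})$ has spectral radius at most $1-\delta$, then every function $w$ satisfies
$$\operatorname{Var}(w)\le\delta^{-1}\sum_i\mathbb E\operatorname{Var}(w\mid x_{-i}).$$

For $P=P_f$ with $f\in\mathcal F$, the function $\tanh$ is 1-Lipschitz, so $c_{ij}\le\sum_{I\supseteq\{i,j\}}|f_I|$ for $j\ne i$. The row sums are thus at most $1-\delta$. Since $\operatorname{Var}(w\mid x_{-i})\le(\partial_iw)^2$, we obtain the Poincaré inequality
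$$\operatorname{Var}_P(w)\le\delta^{-1}\sum_i\mathbb E_P(\partial_iw)^2 .\tag{6}$$
The upper bounds use Dobrushin's condition only through Equation (6), applied to the networks $P_{f+tg}$ with $0\le t\le1$.

For $w\in\mathcal P_k$, define
$$N_P(w)^2=\sum_{|I|\le k}\big(\mathbb E_P\,\partial_Iw\big)^2 .$$

**Lemma 7.1.** If $P=P_f$ with $f\in\mathcal F$, then every $w\in\mathcal P_k$ satisfies
$$\|w\|_{4,P}\le C\,N_P(w)\qquad\text{and}\qquad N_P(w)\le C\,\|w\|_{1,P}.$$

*Proof.* All expectations are under $P$. Put $G_m=\sum_{|I|=m}(\partial_Iw)^2$, so that $G_0=w^2$ and $G_{k+1}=0$.

**Step 1: second moments.** Apply Equation (6) to each $\partial_Iw$ with $|I|=m$ and sum. This gives
$$\mathbb EG_m\le N_P(w)^2+\delta^{-1}(m+1)\,\mathbb EG_{m+1}.$$
By downward induction, $\mathbb EG_m\le CN_P(w)^2$ for all $m$.

**Step 2: fourth moments.** Fix $m$, and let $F_i=\sum_{|I|=m}(\partial_i\partial_Iw)^2$. Then $\sum_iF_i=(m+1)G_{m+1}$. Flipping $x_i$ changes $\partial_Iw$ by $-2x_i\partial_i\partial_Iw$. By the Cauchy–Schwarz inequality,
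$$|\partial_iG_m(x)|=\tfrac12\big|G_m(x^{\oplus\{i\}})-G_m(x)\big|\le2\sqrt{G_mF_i}+2F_i .$$
Hence $\sum_i(\partial_iG_m)^2\le C(G_mG_{m+1}+G_{m+1}^2)$. Equation (6), applied to $G_m$, and Young's inequality yield
$$\mathbb EG_m^2\le(\mathbb EG_m)^2+\tfrac12\mathbb EG_m^2+C\,\mathbb EG_{m+1}^2 .$$
Downward induction and Step 1 give $\mathbb Ew^4=\mathbb EG_0^2\le CN_P(w)^4$. This is the first claim.

**Step 3: a reverse inequality.** For $|I|\le k$, define
$$h_I(x)=\frac{x^I}{2^{|I|}P(x_I\mid x_{I^c})}=\frac{x^I}{2^{|I|}}\sum_{J\subseteq I}\exp\big(f(x^{\oplus J})-f(x)\big).$$
For any function $v$, we have $\mathbb E[v\,h_I\mid x_{I^c}]=2^{-|I|}\sum_{x_I}x^Iv(x)=\partial_Iv$. Therefore
$$\mathbb E[v\,h_I]=\mathbb E\,\partial_Iv .\tag{7}$$

Consider the norm $|v|_*=\sum_H2^{|H|}|v_H|$. It is submultiplicative, because $x^Hx^{H'}=x^{H\triangle H'}$. In particular, $|e^v|_*\le e^{|v|_*}$. For $J\subseteq I$, the function
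$$f(x^{\oplus J})-f(x)=-2\sum_{H:\,|H\cap J|\text{ odd}}f_Hx^H$$
has degree at most $k$ and coefficient $\ell_1$ norm at most $2k\lambda$. It follows that $|h_I|_*\le2^k\exp(2^{k+1}k\lambda)$. By Equation (7),
$$\sum_{|J|\le k}\big|\mathbb E[h_Ih_J]\big|=\sum_{|J|\le k}\big|\mathbb E\,\partial_Jh_I\big|\le\sum_J\sum_{H\supseteq J}|(h_I)_H|=|h_I|_*\le C .$$
The Gram matrix of the functions $h_I$ is symmetric with absolute row sums at most $C$, so its operator norm is at most $C$. With $y_I=\mathbb E\,\partial_Iw$, we obtain
$$N_P(w)^2=\mathbb E\Big[w\sum_Iy_Ih_I\Big]\le C\,\|w\|_{2,P}\,N_P(w).$$
Thus $N_P(w)\le C\|w\|_{2,P}$.

**Step 4: interpolation.** Step 3, Hölder's inequality and Step 2 give
$$N_P(w)\le C\|w\|_{1,P}^{1/3}\|w\|_{4,P}^{2/3}\le C\|w\|_{1,P}^{1/3}N_P(w)^{2/3}.$$
This proves the second claim. ∎

## 8 IDENTIFICATION PROOFS

We write $w(0)=w_\emptyset$ for the value of the multilinear expansion at the origin. For any $\mathsf B$ in the algebra and any $w\in\mathcal P_k$,
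$$(\mathsf Bw)(0)=\sum_I\mathsf B_Iw_I,\qquad\text{and so}\qquad(\mathsf M_Pw)(0)=\mathbb E_Pw .\tag{8}$$
Products are given by $(\mathsf B\mathsf B')_I=\sum_{J\subseteq I}\mathsf B_J\mathsf B'_{I\setminus J}$. Writing $|\cdot|_\infty$ for the largest absolute coefficient, we deduce
$$|\mathsf B\mathsf B'|_2\le2^{k/2}|\mathsf B|_2|\mathsf B'|_2,\qquad|\mathsf B\mathsf B'|_\infty\le2^{k}|\mathsf B|_\infty|\mathsf B'|_\infty .\tag{9}$$

### 8.1 The Moment Identity

*Proof of Theorem (3.4).* The algebra is commutative, so $\mathsf M_Q=\mathsf M_Pe^{\mathsf K}$. The operator $\mathsf K$ has no constant term. It therefore lowers the degree, and $\mathsf K^{D+1}$ vanishes on $\mathcal P_D$. By Equation (2), $e^{\mathsf K}B(\mathsf K)w=A(\mathsf K)w$ for all $w\in\mathcal P_D$. Equation (8) now gives
$$\mathbb E_Q[B(\mathsf K)w]=\big(\mathsf M_Pe^{\mathsf K}B(\mathsf K)w\big)(0)=\big(\mathsf M_PA(\mathsf K)w\big)(0)=\mathbb E_P[A(\mathsf K)w].$$

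It remains to bound $|\mathsf K|_2$. For $t\in[0,1]$, let $P_t=P_{f+tg}$ and $\mathsf M_t=\mathsf M_{P_t}$. By convexity, $f+tg\in\mathcal F$. By commutativity,
$$\mathsf K=\int_0^1\dot{\mathsf M}_t\mathsf M_t^{-1}\,dt .$$
Differentiating Equation (8) shows that $(\dot{\mathsf M}_tv)(0)=\operatorname{Cov}_{P_t}(v,g)$ for every $v\in\mathcal P_k$.

Fix $t$ and $w\in\mathcal P_k$, and let $v=\mathsf M_t^{-1}w$. For every $|I|\le k$,
$$\mathbb E_{P_t}\partial_Iv=(\mathsf M_t\partial_I\mathsf M_t^{-1}w)(0)=(\partial_Iw)(0)=w_I .$$
Thus $N_{P_t}(v)=|w|_2$, and Lemma (7.1) gives $\|v\|_{2,P_t}\le C|w|_2$.

At most $ks$ of the functions $\partial_ig$ are nonzero, and each is bounded by $2\lambda$. By Equation (6), $\operatorname{Var}_{P_t}(g)\le4k\lambda^2s/\delta$. Consequently,
$$\Big|\sum_I(\dot{\mathsf M}_t\mathsf M_t^{-1})_I\,w_I\Big|=\big|\operatorname{Cov}_{P_t}(v,g)\big|\le C\sqrt s\,|w|_2 .$$
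Since $w$ is arbitrary, $|\dot{\mathsf M}_t\mathsf M_t^{-1}|_2\le C\sqrt s$. Integrating over $t$ completes the proof. ∎

### 8.2 Existence of Bounded Weights

*Proof of Theorem (3.5).* For $w\in\mathcal V_i$, the function $\partial_Lw$ has degree at most $k-1-|L|=k-|I|\le D$. By Theorem (3.4), we may define a linear functional on $\mathcal V_i$ by
$$\Lambda(w)=\mathbb E_P[A(\mathsf K)\partial_Lw]=\mathbb E_Q[B(\mathsf K)\partial_Lw].$$
The bound on $|\mathsf K|_2$ and Equation (9) give $|A(\mathsf K)|_2\le Cs^{j/2}$ and $|B(\mathsf K)|_2\le Cs^{(D-j)/2}$. By the Cauchy–Schwarz inequality and Lemma (7.1),
$$|\Lambda(w)|=\Big|\sum_{J:\,J\cap L=\emptyset}A(\mathsf K)_J\,\mathbb E_P\,\partial_{J\cup L}w\Big|\le|A(\mathsf K)|_2\,N_P(w)\le Cs^{j/2}\|w\|_{1,P}.$$
In the same way, $|\Lambda(w)|\le Cs^{(D-j)/2}\|w\|_{1,Q}$.

Apply the Hahn–Banach theorem in the $L^1$ space of each of the two marginal laws of $x_{-i}$. We obtain functions $a,b$ of $x_{-i}$, with the stated bounds, such that
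$$\Lambda(w)=\mathbb E_P[a\,w]=\mathbb E_Q[b\,w]\qquad\text{for all }w\in\mathcal V_i .$$
This is property 1.

If $H\not\supseteq L$, then $\partial_Lx^H=0$. If $H=L$, then $\partial_Lx^H=1$ and $A(\mathsf K)1=A(0)=1$. This proves property 2.

Finally, the coefficients of $\mathsf M_P$ and $\mathsf M_Q$ lie in $[-1,1]$. The second bound in Equation (9) gives $|\mathsf K|_\infty\le C$, and then $|A(\mathsf K)|_\infty\le C$. The sum for $\Lambda(x^H)$ has at most $2^k$ nonzero terms, each bounded by $|A(\mathsf K)|_\infty$. This proves property 3. ∎

## 9 CONSISTENCY RESULTS

Put $\zeta_\ell=\sqrt{\log p/n_\ell}$. By the choice of $j$,
$$R_1\zeta_1+R_2\zeta_2\le C\varepsilon .\tag{10}$$
Below, Hoeffding's inequality is applied to at most $Cp^{2k}$ averages in total, over all sets $I$. We choose its constants so that all the resulting bounds hold together with probability at least $1-1/p$.

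Fix $I$, and let $u_1,u_2$ be the local fields of Remark (3.6). Both $u_\ell$ and $\hat u_\ell$ have coefficient $\ell_1$ norm at most $\lambda$, so they take values in $[-\lambda,\lambda]$.

### 9.1 First-Stage Regression

On $[-\lambda,\lambda]$, the second derivative of $\log\cosh$ is at least $\cosh^{-2}\lambda$. The function $u_\ell$ is feasible for the first stage, and $\hat u_\ell$ is optimal up to $n_\ell^{-1/2}$. Hence
$$\frac{\hat{\mathbb E}'_\ell(\hat u_\ell-u_\ell)^2}{2\cosh^2\lambda}\le\hat{\mathbb E}'_\ell\big[(x_i-\tanh u_\ell)(\hat u_\ell-u_\ell)\big]+n_\ell^{-1/2}.$$
The first term on the right is at most
$$2\lambda\max_{x^H\in\mathcal V_i}\big|\hat{\mathbb E}'_\ell[(x_i-\tanh u_\ell)x^H]\big|\le C\zeta_\ell,$$
because each average consists of independent, bounded, centered terms.

The function $(\hat u_\ell-u_\ell)^2$ has degree at most $2k$ and coefficient $\ell_1$ norm at most $4\lambda^2$. By Hoeffding's inequality, the averages of any monomial of degree at most $2k$ over the two halves differ by at most $C\zeta_\ell$. Therefore
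$$\hat{\mathbb E}_\ell(\hat u_\ell-u_\ell)^2\le C\zeta_\ell .\tag{11}$$

### 9.2 Second-Stage Balancing

The weights $\gamma_1=a(x_{-i})$ and $\gamma_2=b(x_{-i})$ from Theorem (3.5) lie in the permitted intervals. By Hoeffding's inequality, for all $x^H\in\mathcal V_i$,
$$\big|\hat{\mathbb E}_1[a\,x^H]-\mathbb E_P[a\,x^H]\big|\le CR_1\zeta_1,\qquad\big|\hat{\mathbb E}_2[b\,x^H]-\mathbb E_Q[b\,x^H]\big|\le CR_2\zeta_2 .$$
By properties 1–3 and Equation (10), the optimal value of the program (4) satisfies
$$\tau\le C\varepsilon .\tag{12}$$
The last constraint in (4) then gives the bound on $\omega_{IJ}$ in Equation (5).

### 9.3 Consistency of the Estimator

*Proof of Theorem (5.1).* Let $\gamma_1,\gamma_2$ now be the weights chosen by the program. Taylor's theorem for $\tanh$ at $\hat u_\ell$ gives
$$\psi(x_i,\hat u_\ell)=u_\ell+(x_i-\tanh u_\ell)\cosh^2\hat u_\ell+\rho_\ell,\qquad|\rho_\ell|\le C(\hat u_\ell-u_\ell)^2 .$$
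By Equation (11), $|\hat{\mathbb E}_\ell[\gamma_\ell\rho_\ell]|\le CR_\ell\zeta_\ell$.

Condition on the first halves, and on all coordinates other than $i$ in the second halves. This fixes the weights and the values of $\hat u_\ell$ and $u_\ell$ at the sample points. The residuals $x_i-\tanh u_\ell$ in the second halves remain independent and centered. Hoeffding's inequality gives
$$\big|\hat{\mathbb E}_\ell[\gamma_\ell(x_i-\tanh u_\ell)\cosh^2\hat u_\ell]\big|\le CR_\ell\zeta_\ell .$$
Since $u_2=u_1+\partial_ig$, Equation (10) shows that $T_I$ is within $C\varepsilon$ of
$$\big(\hat{\mathbb E}_2[\gamma_2u_1]-\hat{\mathbb E}_1[\gamma_1u_1]\big)+\hat{\mathbb E}_2[\gamma_2\,\partial_ig].$$

By the first constraint in (4), the term in parentheses has magnitude at most $\lambda\tau$. We have $\partial_ig=\sum_{J\ni i}g_Jx^{J\setminus\{i\}}$ and $|\partial_ig|_1\le2\lambda$. By the second constraint, the last term is within $2\lambda\tau$ of $g_I+\sum_{J\supsetneq I}\omega_{IJ}g_J$. Together with Equation (12), this proves Equation (5).

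Now suppose that $\alpha>2C_1\varepsilon$. If $I\in\mathcal M_r(g)$, the sum in Equation (5) vanishes, and $|T_I|>\alpha/2$. If $|I|\ge r$ and $I$ is contained in no member of $\mathcal M_r(g)$, then $g_J=0$ for all $J\supseteq I$, and $|T_I|<\alpha/2$. The selected family therefore contains $\mathcal M_r(g)$, and each selected set lies in a member of $\mathcal M_r(g)$. No changed clique contains another, so the maximal selected sets are exactly $\mathcal M_r(g)$. ∎

*Proof of Corollary (5.2).* In decreasing order of $|I|$, define
$$\tilde g_I=T_I-\sum_{J\supsetneq I}\omega_{IJ}\hat g_J,\qquad\hat g_I=\tilde g_I\,\mathbf 1\big[|\tilde g_I|\ge\alpha/2\big].$$
Work on the event in Equation (5), where $|\omega_{IJ}|\le C$. We show by induction on $d=k-|I|$ that $|\tilde g_I-g_I|\le C'_d\,\alpha^{-d}\varepsilon$. For $c$ small enough, this bound is below $\alpha/2$, so $\hat g_I$ is nonzero exactly when $g_I$ is.

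The case $d=0$ is Equation (5). For $d\ge1$, the induction hypothesis gives $\hat g_J=0$ whenever $J\supsetneq I$ and $g_J=0$. By the width bound, at most $2\lambda/\alpha$ supersets of $I$ have a nonzero coefficient. Hence
$$|\tilde g_I-g_I|\le C_1\varepsilon+\frac{2\lambda}{\alpha}\,C\max_{d'<d}C'_{d'}\,\alpha^{-d'}\varepsilon\le C'_d\,\alpha^{-d}\varepsilon .$$
Since $d\le D$, the claim follows. ∎

## 10 LOWER BOUNDS

The constructions hide one change beneath unchanged interactions of higher order. These interactions nearly vanish on samples from $P$, and nearly cancel the change on samples from $Q$.

### 10.1 Two Lemmas

**Lemma 10.1.** Let $I\neq\emptyset$, and suppose that under $R$ the coordinates in $I$ are uniform and independent of the others. Let $\phi$ be a function of $x_{I^c}$ with $|\phi|\le1$, and let $R'\propto R\,e^{x^I\phi}$. Then $\mathrm{KL}(R'\,\|\,R)\le2\,\mathbb E_R\phi^2$.

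*Proof.* The normalizing constant is $Z=\mathbb E_R\cosh\phi\ge1$. Hence
$$\mathrm{KL}(R'\,\|\,R)=Z^{-1}\mathbb E_R[\phi\sinh\phi]-\log Z\le2\,\mathbb E_R\phi^2 .\qquad∎$$

Let $\pi(t)=\sum_{d\le D}\pi_dt^d$ be a univariate polynomial, and let $m\ge k$. Define
$$w_\pi(z)=\sum_{d=0}^D\pi_d\binom md^{-1}\sum_{J\subseteq[m],\,|J|=d}z^J,\qquad z\in\{\pm1\}^m .$$
Then $|w_\pi|_1=\sum_d|\pi_d|$ and $1-w_\pi=w_{1-\pi}$. The next lemma is the Hoeffding decomposition of this U-statistic.

**Lemma 10.2.** If $z_1,\dots,z_m$ are independent signs with mean $t$, then
$$\mathbb E\,w_\pi^2\le\sum_{d=0}^D\Big(\frac{\pi^{(d)}(t)}{d!}\Big)^2\binom md^{-1}.$$

*Proof.* By symmetry, $w_\pi(z)=\sum_Jy_{|J|}\prod_{l\in J}(z_l-t)$ for some numbers $y_d$. On the diagonal, the multilinear expansion satisfies $w_\pi(t',\dots,t')=\pi(t')$. Comparing powers of $t'-t$ gives $\binom md y_d=\pi^{(d)}(t)/d!$. The products $\prod_{l\in J}(z_l-t)$ are orthogonal and have second moment at most one. ∎

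### 10.2 Proof of Theorem (5.3)

**Step 1: reference networks.** Let $m=s-1$, $N=\lfloor p/(2k)\rfloor$ and $\beta=\min\{\lambda,1-\delta\}/(4k)$. Choose disjoint sets $J_1,\dots,J_m,I_1,\dots,I_N\subseteq[p]$, each of size $r$. In each $J_l$, call one variable $z_l$, and call the other $r-1$ variables auxiliary. Define
$$f^0=\beta\sum_{v\text{ auxiliary}}x_v,\qquad g^0=\beta\sum_{l=1}^mx^{J_l},$$
and let $P^0=P_{f^0}$ and $Q^0=P_{f^0+g^0}$.

Under $P^0$, the variables $z_l$ are independent with mean $0$. Under $Q^0$, summing over $z_l$ gives the constant factor $2\cosh\beta$, so the auxiliary variables remain independent with mean $\tanh\beta$. The $z_l$ are therefore independent with mean $\mu=(\tanh\beta)^r$. Under both laws, the variables in $I_1,\dots,I_N$ are uniform and independent of the others.

**Step 2: choice of a corner of the staircase.** Since $\alpha\le c\varepsilon$, for each $j\in\{0,\dots,D\}$ at least one of the following holds:
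$$n_1\alpha^2\le2c^2s^j\log p,\qquad n_2\alpha^2\le2c^2s^{D-j}\log p .$$
Let $\nu_1$ be the smallest $j$ for which the first inequality holds, with $\nu_1=D+1$ if there is none. Let $\nu_2=D+1-\nu_1$. If $\nu_1\ge1$, the second inequality holds at $j=\nu_1-1$. Thus, for $\ell\in\{1,2\}$,
$$\nu_\ell=D+1\qquad\text{or}\qquad n_\ell\,\alpha^2\le2c^2s^{\nu_\ell}\log p .\tag{13}$$

**Step 3: interpolation.** By Hermite interpolation, there is a polynomial $\pi$ of degree at most $D$ satisfying the $D+1$ conditions
$$\pi^{(d)}(0)=0\quad(0\le d<\nu_1),\qquad(1-\pi)^{(d)}(\mu)=0\quad(0\le d<\nu_2).$$
Its coefficients are bounded by a constant $C$. Put $w=w_\pi(z)$. For $d\le D$ we have $\binom md\ge(s/2k)^d$, so Lemma (10.2) gives
$$\mathbb E_{P^0}w^2\le Cs^{-\nu_1},\qquad\mathbb E_{Q^0}(1-w)^2\le Cs^{-\nu_2}.$$
If $\nu_1=D+1$, then $w\equiv0$. If $\nu_2=D+1$, then $w\equiv1$. In every case, Equation (13) yields
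$$\alpha^2\Big(n_1\,\mathbb E_{P^0}w^2+n_2\,\mathbb E_{Q^0}(1-w)^2\Big)\le Cc^2\log p .\tag{14}$$

**Step 4: the alternatives.** For $t\in[N]$, set
$$f^t=f^0-\alpha\,x^{I_t}w,\qquad g^t=g^0+\alpha\,x^{I_t},$$
so that $f^t+g^t=f^0+g^0+\alpha\,x^{I_t}(1-w)$. Both potentials have degree at most $r+D=k$. Their widths are at most $2\beta+C\alpha$, and their Dobrushin sums are at most $k\beta+Ck\alpha$. For $c$ small enough, Assumption (3.2) holds, $\alpha\le\beta$, and both $|\alpha w|$ and $|\alpha(1-w)|$ are at most one. The change $g^t$ consists of $s$ disjoint interactions of order $r$. It satisfies Assumption (3.3), and $\mathcal M_r(g^t)$ determines $t$.

By Lemma (10.1) and Equation (14), the Kullback–Leibler divergence of the data under hypothesis $t$ from the data under $(P^0,Q^0)$ is at most $Cc^2\log p$. For $t$ uniform on $[N]$, the same quantity bounds the mutual information between $t$ and the data. By Fano's inequality, the average error probability of any estimator is at least
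$$1-\frac{Cc^2\log p+\log2}{\log N}.$$
This is at least $1/2$ when $c$ is small enough and $p$ is large enough. ∎

### 10.3 Proof of Proposition (5.4)

Let $z$ be the $m=p-r$ variables outside $I$. Take $\beta$ as above, and set $\mu=\tanh\beta$ and $\pi(t)=(1-t/\mu)^D$. Consider
$$f^0=\beta\sum_lz_l,\qquad f^1=f^0+\alpha\,x^Iw_\pi(z).$$
For $\alpha\le c$, both potentials lie in $\mathcal F$. Their coefficients on $x^I$ differ by $\alpha\pi(0)=\alpha$. The derivatives of $\pi$ of order below $D$ vanish at $\mu$. By Lemmas (10.1) and (10.2), the divergence between the two laws of the sample is at most $Cn\alpha^2p^{-D}$.

The assumed estimator distinguishes these laws with both error probabilities at most $1/4$. Their total variation distance is therefore at least $1/2$. By Pinsker's inequality, so is their divergence. ∎

### 10.4 Proof of Proposition (5.5)

Fix $\kappa$ with $1<\kappa<\min\{\lambda,\theta\}$, and let $\beta=(\lambda-\kappa)/2$. Fix $I$ of size $r$, let $z$ be the other $m=p-r$ variables, and let $\bar z$ be their average. Consider the Curie–Weiss potential
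$$h=\frac{\kappa}{m}\sum_{l<l'}z_lz_{l'} .$$
Under $P_h$, the law of $\bar z$ converges to the uniform law on $\{\pm\mu\}$ as $m\to\infty$, where $\mu>0$ solves $\mu=\tanh(\kappa\mu)$ (Ellis, 1985). By exchangeability, given $\bar z$, the variables $z_1,\dots,z_{s-1}$ are a sample without replacement from a population with mean $\bar z$. In the limit, they are therefore conditionally independent with mean $\bar z$.

Define
$$f^0=h-\beta\sum_{l<s}z_l,\qquad g^0=2\beta\sum_{l<s}z_l,\qquad w=\frac12\Big(1+\frac{\bar z}{\mu}\Big).$$
Under $P^0=P_{f^0}$, the limiting probabilities of $\bar z=\pm\mu$ are proportional to $(\cosh\beta\mp\mu\sinh\beta)^{s-1}$. Under $Q^0=P_{f^0+g^0}$, they are interchanged. Put
$$q=\frac{\cosh\beta-\mu\sinh\beta}{\cosh\beta+\mu\sinh\beta}<1 .$$
The function $w$ equals $0$ at $\bar z=-\mu$ and $1$ at $\bar z=\mu$. Hence, for all large $p$,
$$\mathbb E_{P^0}w^2\le2q^{s-1},\qquad\mathbb E_{Q^0}(1-w)^2\le2q^{s-1}.$$

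Let $f^1=f^0-\alpha x^Iw$ and $g^1=g^0+\alpha x^I$. All potentials have degree at most $r+1\le k$. Since $|w|_1\le1/\mu$, both pairs satisfy the modified Assumption (3.2) and Assumption (3.3) when $\alpha\le c'$. The set $I$ belongs to $\mathcal M_r(g^1)$ but not to $\mathcal M_r(g^0)$.

By Lemma (10.1), the divergence between the two laws of the data is at most $4\alpha^2(n_1+n_2)q^{s-1}$. As in Section (10.3), recovery with probability at least $3/4$ forces this quantity to be at least $1/2$. Decreasing $c'$ if necessary gives the claim. ∎
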